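\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\dep}{\not\!\perp\!\!\!\perp}

\title{Bulk Aggregation Can Turn a Causal Graph into Any Other\\ with the Same Marginal Independences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bulk expression profile is a sum over many cells. Luo, Sun and Zhang recently showed that conditional independences within a cell survive this sum in linear models and can be lost in nonlinear ones. That leaves room for weaker guarantees: perhaps aggregation only adds edges, or perhaps a bulk distribution that fits a sparse graph exactly can be trusted. We rule out such guarantees and determine exactly what is always preserved. Given directed acyclic graphs $G_1,\dots,G_M$, there is a distribution of nonnegative expression levels whose sum over $m$ independent cells is Markov and faithful to $G_m$, for every $m\le M$, if and only if the graphs have the same marginal independences. The distribution can be supported on finitely many integer counts. Aggregation can therefore delete true edges and reverse identifiable causal directions without any violation of faithfulness. We also obtain a lower bound for all methods. If the number of cells is known only to be $m$ or $m+1$, then the features of a faithful graph that are identifiable from the bulk distribution are exactly those determined by its marginal independences.
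\end{abstract}

\section{Introduction}

Genes regulate one another inside individual cells, but a bulk assay reports only the total expression of a pool. Causal discovery algorithms are often run on these totals, and the output is read as a graph of cellular regulation.

Luo, Sun and Zhang~\cite{luo} ask when this reading is justified. They model a bulk sample as an aggregate of $m$ i.i.d.\ cells. They show that a chain or fork keeps its conditional independence (CI) when the mechanisms are linear and may lose it otherwise, and they argue that a collider keeps its conditional dependence. In their analysis, as in earlier ones~\cite{chu,fan}, the damage is the loss of a CI, which appears as an extra edge.

If that were the only possible damage, their positive result could be extended well beyond linear models. An edge absent from the bulk graph would be absent from the cell. One might also hope to detect the damage, since an exact fit to a sparse but wrong graph looks like an impossible coincidence. So what does the bulk graph guarantee about the cellular graph when no functional form is assumed?

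We show that it guarantees the marginal independences and nothing more. For example, consider
\begin{equation}\label{eq:example}
G:\quad 1\to 3\leftarrow 2,\ \ 3\to 4,
\qquad\qquad
H:\quad 1\to 4\leftarrow 2,\ \ 4\to 3.
\end{equation}
Each graph is alone in its Markov equivalence class, so CI tests orient all of its edges. For every $m\ge2$ we construct integer counts that are faithful to $G$ in one cell and faithful to $H$ in a pool of $m$ cells. Gene 3 regulates gene 4, yet the bulk data satisfy the assumptions of constraint-based discovery and say that gene 4 regulates gene 3. The answer can even alternate between $G$ and $H$ with each added cell, for as long as we wish.

\textbf{Contributions.}
We characterize the finite sequences of graphs that one cellular distribution can produce as the pool grows (Theorem~\ref{thm:main}). The main tool is a construction that confines an arbitrary dependence to one prescribed pool size (Theorem~\ref{thm:plant}). We deduce that summation can create CIs and hide colliders, and we determine what is identifiable when the pool size is uncertain. Finally, we prove that structural zeros, growing counts and a finite horizon, all of which our examples have, cannot be avoided.

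\section{Related Work}

\noindent\textbf{Conditional independence of sums.}
Danks and Glymour~\cite{danks} asked whether a CI among individuals implies the same CI among their sums, and conversely, and studied the question for binary networks. Chu, Glymour, Scheines and Spirtes~\cite{chu} showed that the forward implication fails in general and pointed out the consequences for microarrays. Fan, Gong and Zhang~\cite{fan} gave an integral criterion for chains and forks and showed that partial linearity suffices. Luo et al.~\cite{luo} give a covariance criterion for cellular aggregation. These are the closest results to ours. The last two obtain the preservation of colliders by applying faithfulness to an enlarged graph that contains the aggregates.

\noindent\textbf{Other forms of aggregated data.}
When different components of a vector are combined, tuned weights can create independence~\cite{ninad}. Our aggregation map is the plain sum of i.i.d.\ copies, so it has nothing to tune. Liu and Chen~\cite{liu} recover a graph from batches of marginal tables by reconstructing low-order marginals of the unit distribution. Their batch sizes are known, an assumption whose role in our setting is settled by Corollary~\ref{cor:unknown}.

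\noindent\textbf{Unconditional equivalence and faithful distributions.}
Graphs with the same marginal independences were studied by Pearl and Wermuth~\cite{pw}, Textor et al.~\cite{textor} and Markham et al.~\cite{markham}. We use their description of these classes by descendants of sources. We also borrow the strategy of Geiger and Pearl~\cite{gp}, who build a faithful distribution as a product of one witness for each d-connection, and the description of d-connection by walks~\cite{shachter}.

Earlier work thus gives conditions under which a CI survives. We know of no earlier example in which a distribution and an i.i.d.\ sum of it are faithful to graphs with incomparable d-separations, nor of a description of the pairs that can occur.

\section{The Causal Graphs That Aggregation Can Produce}

\subsection{Problem formulation}

Let $V$ be a finite set of genes, and let $P$ be the law of the expression vector $X=(X_v)_{v\in V}$ of one cell. At \emph{level} $m$ we observe the sum $\bar X$ of $m$ independent copies of $X$, whose law is $P^{*m}$. Level 1 is the cell itself. Using means in place of sums changes no CI. A \emph{count law} is a finitely supported law on $\{0,1,2,\dots\}^V$.

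We call a law \emph{faithful} to a directed acyclic graph (DAG) $G$ if, for all disjoint $A,B,C\subseteq V$, we have $X_A\indep X_B\mid X_C$ exactly when $C$ d-separates $A$ from $B$ in $G$. The word thus includes the Markov property. We write $I_P(A;B\mid C)$ for conditional mutual information in bits.

\begin{definition}[Realizable sequence]
A sequence $G_1,\dots,G_M$ of DAGs on $V$ is \emph{realized} by a law $P$ on $[0,\infty)^V$ if $P^{*m}$ is faithful to $G_m$ for every $1\le m\le M$.
\end{definition}

\begin{definition}[Unconditional equivalence~\cite{markham}]
Two DAGs are \emph{unconditionally equivalent} if the same pairs of vertices are d-separated by the empty set in both. Equivalently, the same pairs have a common ancestor, where each vertex counts as its own ancestor.
\end{definition}

This relation is much coarser than Markov equivalence. The graphs in~\eqref{eq:example} are unconditionally equivalent. So are all DAGs on $V$ with a single source, including every chain, every rooted tree and every complete DAG.

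\subsection{Dependence confined to one pool size}

We first construct a \emph{signal} $W$ and a \emph{label} $U$ such that, given the label, the coordinates of the signal can be dependent at only one level. A \emph{product law} is a law with mutually independent coordinates.

\begin{theorem}[Confinement]\label{thm:plant}
Let $L$ be a finitely supported law on $\mathbb Z^n$, and let $1\le\ell\le M$. There is a finitely supported random vector $(U,W)\in\mathbb Z^r\times\mathbb Z^n$, for some $r$, with the following properties.
\begin{enumerate}
\item[(i)] At each level $m\le M$ with $m\ne\ell$, every conditional law of $\bar W$ given $\bar U=u$ is a product law.
\item[(ii)] At level $\ell$, every such conditional law is a product law or a translate of $L$. A translate of $L$ occurs with positive probability.
\end{enumerate}
\end{theorem}

The difficulty is to remove the dependence at levels above $\ell$. Any conditional law can be made uniform on a box by adding mass, and we can supply that mass with new cell states whose labels sum to the right value. However, each new state also forms pools with the old states, which creates new dependent conditional laws.

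To end this regress, we look for a generating function of the form $\Phi Z$, where $\Phi$ adds independent noise to the label. We first arrange that $\Phi^mZ$ has the required conditional laws for every $m\le M$. This handles pools containing a single old state, whichever new states accompany it. Pools containing $2,3,\dots,M$ old states can then be repaired in turn. Appendix~\ref{app:plant} contains the proof.

\subsection{Realizable sequences of graphs}

\begin{theorem}[Characterization of realizable sequences]\label{thm:main}
For DAGs $G_1,\dots,G_M$ on $V$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some law on $[0,\infty)^V$ realizes the sequence.
\item[(ii)] The graphs are unconditionally equivalent.
\item[(iii)] Some count law $P$ realizes the sequence and has $I_{P^{*m}}(A;B\mid C)\ge1$ whenever $A$ and $B$ are d-connected given $C$ in $G_m$.
\end{enumerate}
\end{theorem}

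Condition (ii) is necessary because summation neither creates nor destroys marginal independence. For sufficiency, we use Theorem~\ref{thm:plant} to pass random bits along a d-connecting walk of $G_\ell$ at level $\ell$ only. Each label is copied to all descendants of a source. Unconditional equivalence is what makes this copying compatible with every $G_m$. Appendix~\ref{app:main} contains the proof.

By (iii), a lower bound on the strength of dependences does not protect the bulk graph. Agreement across pool sizes does not protect it either, since we may take $G_2=\dots=G_M\ne G_1$.

Approximate linearity also gives no protection. Suppose that the graphs have one source each, and add $\Lambda\xi$ to every gene, where $\xi$ is a single independent fair bit and $\Lambda$ is a large integer. At levels up to $M$, each gene's total reveals $\bar\xi$ and the original total separately. Since $(\bar\xi,\dots,\bar\xi)$ is Markov to every $G_m$, the new law realizes the same sequence. All its pairwise correlations tend to 1 as $\Lambda\to\infty$.

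\section{Limits of Recoverability}

The results of this section are proved in Appendix~\ref{app:cons}.

\subsection{Conditional-independence consistency}

For nonempty conditioning sets, the freedom in Theorem~\ref{thm:main} extends to CI structures that no graph describes.

\begin{corollary}\label{cor:ci}
For any count laws $L_1,\dots,L_M$ on $V$, there are a count law $P$ and constants $\pi_1,\dots,\pi_M>0$ such that
\[
I_{P^{*m}}(A;B\mid C)=\pi_m\, I_{L_m}(A;B\mid C)
\]
for all $m\le M$ and all disjoint $A,B,C$ with $C\neq\emptyset$.
\end{corollary}

In particular, the levels $m\le M$ at which $\bar X_1\indep\bar X_3\mid\bar X_2$ can form any subset of $\{1,\dots,M\}$. For general counts, this answers the converse question of~\cite{danks} in the negative. Summation can also remove the dependence that conditioning on a collider induces.

\begin{corollary}\label{cor:collider}
For every $M\ge2$ there is a count law faithful to $1\to2\leftarrow3$ such that $\bar X_1\indep\bar X_3\mid\bar X_2$ at every level $2\le m\le M$.
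\end{corollary}

The collider arguments of~\cite{luo,fan} therefore need faithfulness of the enlarged graph. Faithfulness of the cellular model does not suffice.

\subsection{An uncertain number of cells}

If $m$ is known, then $P^{*m}$ determines $P$, because one can take the $m$th root of its Laplace transform. A method that uses more than the bulk CIs can then succeed in principle. An uncertainty of one cell removes this possibility.

\begin{corollary}[Lower bound for all methods]\label{cor:unknown}
Let $H_1,\dots,H_s$ be unconditionally equivalent DAGs, and let $m_1,\dots,m_s$ be distinct positive integers. There are count laws $P_j$ faithful to $H_j$ such that
\[
P_1^{*m_1}=P_2^{*m_2}=\dots=P_s^{*m_s}.
\]
Consequently, over the class of faithful count laws, the following are equivalent for a function $\varphi$ of the cellular DAG.
\begin{enumerate}
\item[(a)] $\varphi$ is constant on unconditional equivalence classes.
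\item[(b)] $\varphi$ is determined by the bulk CIs at a given level $m\ge2$.
\item[(c)] $\varphi$ is determined by the entire bulk law when the level is known only to be one of two given distinct values.
\end{enumerate}
\end{corollary}

If no two of the $H_j$ are Markov equivalent, then any estimator that is not told the pool size returns the wrong Markov equivalence class with probability at least $1-1/s$ under one of these models. This holds for every number of bulk samples.

\subsection{Unavoidable features of the examples}

Our laws have structural zeros and large ranges, and they depend on $M$. The next result shows that each feature is needed.

\begin{proposition}\label{prop:needed}
\begin{enumerate}
\item[(i)] Let $P$ be a count law whose support is a Cartesian product, and suppose that $P$ is faithful to a tree directed away from a root. For every edge $u\to v$, every level and every $C\subseteq V\setminus\{u,v\}$, we have $\bar X_u\dep\bar X_v\mid\bar X_C$.
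\item[(ii)] For a count law on three genes, let $S(P)$ be the set of levels at which $\bar X_1\indep\bar X_3\mid\bar X_2$. As $P$ ranges over laws on $\{0,\dots,K\}^3$, the set $S(P)\cap\{1,\dots,M\}$ takes at most $(2M^2+2M+1)^{(K+1)^3}$ values. Hence realizing all subsets requires $K=\Omega\big((M/\log M)^{1/3}\big)$, and some sets of positive integers equal $S(P)$ for no count law.
\end{enumerate}
\end{proposition}

Part (i) concerns exact distributions, and positivity does not help at any fixed sample size. To see this, mix each conditional probability table of each $P_j$ in Corollary~\ref{cor:unknown} with a uniform table, using weight $\varepsilon$. For small $\varepsilon$, the resulting strictly positive network is still faithful to $H_j$, by continuity of conditional mutual information. The law of $n$ bulk samples moves by at most $nm_j|V|\varepsilon$ in total variation. Thus the worst-case error over strictly positive faithful networks is still at least $1-1/s$.

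\section{Conclusion}

Without assumptions on the mechanisms, the only information that always passes from a cellular causal graph to a bulk graph is its unconditional equivalence class. Within that class, the graphs at finitely many pool sizes can be prescribed freely. This marks the limit of CI-based recoverability: any stronger guarantee must assume more than the Markov and faithfulness conditions, even when those hold at both levels. Appendix~\ref{app:lim} describes what the result leaves open.

\begin{thebibliography}{99}
\bibitem{luo} G.~Luo, B.~Sun and K.~Zhang. On the recoverability of causal relations from bulk gene expression data. arXiv:2606.00568, 2026.
\bibitem{chu} T.~Chu, C.~Glymour, R.~Scheines and P.~Spirtes. A statistical problem for inference to regulatory structure from associations of gene expression measurements with microarrays. \emph{Bioinformatics}, 19(9):1147--1152, 2003.
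\bibitem{fan} S.~Fan, M.~Gong and K.~Zhang. On the recoverability of causal relations from temporally aggregated i.i.d.\ data. In \emph{ICML}, 2024. arXiv:2406.02191.
\bibitem{danks} D.~Danks and C.~Glymour. Linearity properties of Bayes nets with binary variables. In \emph{UAI}, 2001. arXiv:1301.2263.
\bibitem{ninad} U.~Ninad, J.~Wahl, A.~Gerhardus and J.~Runge. Causal discovery on vector-valued variables and consistency-guided aggregation. arXiv:2505.10476, 2025.
\bibitem{liu} W.~Liu and F.~Chen. Causal discovery from batched marginal tables: Information loss, sharp thresholds and finite-sample recovery. arXiv:2612.47709, 2026.
\bibitem{pw} J.~Pearl and N.~Wermuth. When can association graphs admit a causal interpretation? In \emph{Selecting Models from Data}, Springer, 1994.
\bibitem{textor} J.~Textor, A.~Idelberger and M.~Li\'skiewicz. Learning from pairwise marginal independencies. In \emph{UAI}, 2015. arXiv:1508.00280.
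\bibitem{markham} A.~Markham, D.~Deligeorgaki, P.~Misra and L.~Solus. A transformational characterization of unconditionally equivalent Bayesian networks. In \emph{PGM}, 2022. arXiv:2203.00521.
\bibitem{gp} D.~Geiger and J.~Pearl. On the logic of causal models. In \emph{UAI}, 1988.
\bibitem{shachter} R.~Shachter. Bayes-Ball: The rational pastime. In \emph{UAI}, 1998.
\bibitem{rbg} L.~R\'onyai, L.~Babai and M.~K.~Ganapathy. On the number of zero-patterns of a sequence of polynomials. \emph{J.\ Amer.\ Math.\ Soc.}, 14(3):717--735, 2001.
\end{thebibliography}

\appendix

\section{Proof for Confinement (Theorem~\ref{thm:plant})}\label{app:plant}

We may assume $M\ge2$. Throughout this appendix, a \emph{polynomial} is a Laurent polynomial with nonnegative real coefficients in signal variables $z=(z_1,\dots,z_n)$ and finitely many label variables. A \emph{term} is a monomial with a positive coefficient. After normalization, a nonzero polynomial $F$ is the generating function of a finitely supported pair $(U,W)$, and $F^m$ is that of $(\bar U,\bar W)$ at level $m$.

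The \emph{fiber} of $F$ at $u$ is the coefficient of the label monomial with exponent $u$. It is a polynomial in $z$. When nonzero, it is proportional to the generating function of $W$ given $U=u$. A fiber \emph{splits} if it is zero or corresponds to a product law. Single terms split. So does
\[
\Pi_B=\sum_{w\in B}z^w
\]
for any box $B$, that is, any product of finite integer intervals.

Write $\widehat L=\sum_wL(w)z^w$. Call $F$ \emph{$m$-admissible} if each of its fibers splits or, in the case $m=\ell$ only, is a term times $\widehat L$. We use two immediate facts.
\begin{itemize}
\item Multiplication by a term preserves $m$-admissibility.
\item If $x$ is a set of label variables and $F=\sum_a x^aF_a$ with each $F_a$ free of $x$, then the fibers of $F$ are the fibers of the $F_a$.
\end{itemize}
We must find $F$ such that $F^m$ is $m$-admissible for all $m\le M$ and some fiber of $F^\ell$ is a term times $\widehat L$.

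\subsection{The first power}

\begin{lemma}\label{lem:first}
There are nonzero polynomials $\Phi$ and $Z_1$, with $\Phi$ free of $z$, such that $\Phi^mZ_1$ is $m$-admissible for all $1\le m\le M$, and $\widehat L$ is a fiber of $\Phi^\ell Z_1$.
\end{lemma}

\begin{proof}
Take a box $B$ containing the support of $L$. Let $J=B\times\{0,\dots,M\}$, introduce label variables $(y_j)_{j\in J}$, and put
\[
\Phi=\sum_{j\in J}y_j,\qquad
\Delta_i=\Big\{t\in\mathbb Z_{\ge0}^J:\ \sum_jt_j=i\Big\}.
\]
Let $\ell\le i\le M$, $t\in\Delta_i$ and $w\in B$. Since $t$ has at most $M$ nonzero coordinates, we can choose $j=j(t,w)\in\{w\}\times\{0,\dots,M\}$ with $t_j=0$. With $e_j$ the $j$th unit vector, define
\[
E_{t,w}=y^{\,t-ie_j}z^w,\qquad
Z_1=\sum_{i=\ell}^M\ \sum_{t\in\Delta_i}\ \sum_{w\in B}c_{t,w}E_{t,w},
\]
where the coefficients $c_{t,w}\ge0$ are chosen below.

Every term of $\Phi^mE_{t,w}$ has signal exponent $w$ and label exponent $u=t-ie_j+t'$ for some $t'\in\Delta_m$. The coordinates of $u$ sum to $m$. All of them are nonnegative except possibly $u_j=t'_j-i$. There are two cases.
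\begin{itemize}
\item If $u_j<0$, then $j$ is the only negative coordinate of $u$. So $u$ determines $j$, and hence $w$.
\item If $u_j\ge0$, then $u\in\Delta_m$ and $m\ge t'_j\ge i$. When $m=i$, this forces $t'=me_j$ and $u=t$, and the term has coefficient 1.
\end{itemize}
By the first case, the fiber of $\Phi^mZ_1$ at any $u\notin\Delta_m$ is zero or a single term, so it splits. By the second, the fiber at $u\in\Delta_m$ is zero for $m<\ell$, and for $m\ge\ell$ it equals
\[
\sum_{w\in B}(b_{u,w}+c_{u,w})z^w.
\]
Here $b_{u,w}\ge0$ is the contribution of the coefficients $c_{t,w}$ with $t\in\Delta_i$ and $\ell\le i<m$. In particular, $b_{u,w}=0$ when $m=\ell$.

For $u\in\Delta_\ell$, set $c_{u,w}=L(w)$, which gives the fiber $\widehat L$. Then, for $m=\ell+1,\dots,M$ in turn and for $u\in\Delta_m$, set
\[
c_{u,w}=\max_{w'\in B}b_{u,w'}-b_{u,w}.
\]
This makes the fiber at $u$ a multiple of $\Pi_B$.
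\end{proof}

\subsection{Higher powers}

\begin{lemma}\label{lem:step}
Let $Z$ be a nonzero polynomial and let $s\ge2$. There is a polynomial $Z'$, involving new label variables $x$, with the following properties. For $1\le k\le s$, write $(Z')^k=\sum_ax^aF_{k,a}$ with $F_{k,a}$ free of $x$.
\begin{enumerate}
\item[(a)] Each $F_{k,a}$ either has only split fibers or is a term times $Z^{k'}$ for some $0\le k'\le s-1$.
\item[(b)] For each $k$, some $F_{k,a}$ is a term times $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a box $B'$ and a polynomial $A$ free of $z$ so large that $A\Pi_{B'}-Z^s$ is nonzero and has nonnegative coefficients. Write this difference as a sum of terms $\mu_1+\dots+\mu_N$. For each $i\le N$, introduce new label variables $x_{i,1},\dots,x_{i,s-1}$, and let
\[
x_{i,s}=(x_{i,1}\cdots x_{i,s-1})^{-1}.
\]
Define
\[
Z'=Z+\sum_{i=1}^N\Big(\frac{\mu_i}{s!}\,x_{i,1}+x_{i,2}+\dots+x_{i,s}\Big).
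\]

Expand $(Z')^k$ by the multinomial theorem, treating $Z$ as one summand. The contributions are indexed by arrays $\nu=(\nu_{i,p})_{i\le N,\,p\le s}$ of nonnegative integers with total $|\nu|\le k$. The contribution of $\nu$ is a term times $Z^{k-|\nu|}$, and its exponent in $x$ is
\[
a(\nu)=(\nu_{i,p}-\nu_{i,s})_{i\le N,\ p<s}.
\]

Suppose that $\nu\ne\nu'$ and $a(\nu)=a(\nu')$. Then every row of $\nu-\nu'$ is constant, and some row is nonzero. So one of the two arrays has a row whose $s$ entries are all positive. Its total is at most $k\le s$. Hence $k=s$, that row is $(1,\dots,1)$, and its other rows vanish. In particular, $a(\nu)=0$.

It follows that each exponent $a\ne0$ comes from at most one array, and that array has $|\nu|\ge1$. So $F_{k,a}$ is zero or a term times $Z^{k'}$ with $k'\le s-1$. For $a=0$, the same argument with $\nu'=0$ gives
\[
F_{k,0}=Z^k\quad(k<s),\qquad
F_{s,0}=Z^s+\sum_{i=1}^Ns!\cdot\frac{\mu_i}{s!}=A\Pi_{B'}.
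\]
All fibers of $A\Pi_{B'}$ split, which proves (a).

For (b), take $a=0$ if $k=1$. If $k\ge2$, take the array whose only nonzero entry is $\nu_{1,s}=k-1$. Its exponent $a$ is nonzero, and $F_{k,a}=kZ$.
\end{proof}

\subsection{Completion of the proof}

Start from $\Phi$ and $Z_1$ in Lemma~\ref{lem:first}. For $s=2,\dots,M$, obtain $Z_s$ by applying Lemma~\ref{lem:step} to $Z_{s-1}$ and $s$. We claim that
\begin{equation}\label{eq:inv}
\Phi^mZ_s^{\,k}\ \text{ is $m$-admissible for all }0\le k\le s\text{ and }1\le m\le M.
\end{equation}
For $k=0$ all fibers are constants. The case $s=k=1$ is Lemma~\ref{lem:first}.

For the induction step, expand $\Phi^mZ_s^{\,k}$ in the variables introduced at stage $s$. Its coefficients are $\Phi^mF_{k,a}$. By the proof of Lemma~\ref{lem:step}, each nonzero coefficient has one of two forms. It may be a term times $\Phi^mZ_{s-1}^{\,k'}$ with $k'\le s-1$, which is $m$-admissible by induction. Otherwise it is $\Phi^mA\Pi_{B'}$, whose fibers are all multiples of $\Pi_{B'}$. This proves~\eqref{eq:inv}.

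Put $F=\Phi Z_M$. Taking $s=M$ and $k=m$ in~\eqref{eq:inv} shows that $F^m$ is $m$-admissible. By Lemma~\ref{lem:step}(b) with $k=\ell$, every fiber of $\Phi^\ell Z_{M-1}$ occurs in $F^\ell$, up to multiplication by a term. Applying (b) with $k=1$ at each earlier stage gives the same conclusion for the fibers of $\Phi^\ell Z_1$. One of these is $\widehat L$. \qed

\section{Proof for Realizable Sequences (Theorem~\ref{thm:main})}\label{app:main}

Clearly (iii) implies (i). We prove that (i) implies (ii) and that (ii) implies (iii).

\subsection{Necessity}

The following fact is standard.

\begin{lemma}\label{lem:marg}
Nonnegative random variables $X_u$ and $X_v$ are independent if and only if $\bar X_u$ and $\bar X_v$ are independent at any one given level $m$.
\end{lemma}

\begin{proof}
Let $\psi(\alpha,\beta)=\mathbb E\,e^{-\alpha X_u-\beta X_v}$ for $\alpha,\beta\ge0$. Independence is equivalent to the identity $\psi(\alpha,\beta)=\psi(\alpha,0)\psi(0,\beta)$. The transform at level $m$ is $\psi^m$. Since $\psi>0$, the identity holds for $\psi^m$ exactly when it holds for $\psi$.
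\end{proof}

Faithfulness at each level now shows that (i) implies (ii).

\subsection{Combining and encoding vector-valued genes}\label{app:combine}

It is convenient to let each gene hold a vector. A \emph{system} is a finitely supported family $(X_v)_{v\in V}$ of integer vectors, which are summed coordinatewise over cells. We use two operations on systems.

\emph{Concatenation.} Given independent systems, let each gene hold all of its vectors. The systems remain independent at every level, so conditional mutual informations add at every level.

\emph{Encoding.} Translate all coordinates into $\{0,\dots,K\}$, and replace each gene's vector $(\xi_0,\dots,\xi_p)$ by the integer $\sum_i(MK+1)^i\xi_i$. This map is additive, and it is injective on $\{0,\dots,MK\}^{p+1}$. At every level $m\le M$, each gene's integer total and vector total therefore determine one another. The result is a count law with the same conditional mutual informations as the system at all these levels.

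\subsection{A witness for one d-connection}

Assume (ii). Let $\mathcal D(G)$ be the family of descendant sets of the sources of $G$, each set including its source. Every vertex belongs to a member of $\mathcal D(G)$, and each member is closed under taking descendants.

This family depends only on the unconditional equivalence class~\cite{textor,markham}. Indeed, the set $N(v)$ of vertices sharing an ancestor with $v$ is the union of the members that contain $v$. No member contains another, and each member equals $N(v)$ for its source $v$. So $\mathcal D(G)$ consists of the inclusion-minimal sets $N(v)$. We write $\mathcal D$ for the family common to $G_1,\dots,G_M$.

\begin{lemma}\label{lem:witness}
Suppose that distinct vertices $a,b\notin C$ are d-connected given $C$ in $G_\ell$. There is a system that is Markov to $G_m$ at every level $m\le M$ and has $\bar X_a\dep\bar X_b\mid\bar X_C$ at level $\ell$.
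\end{lemma}

\begin{proof}
\textbf{The walk.}
Take a d-connecting path from $a$ to $b$ in $G_\ell$. At each collider outside $C$, insert a round trip along a shortest directed path to $C$. This gives a walk $a=v_0,\dots,v_q=b$, possibly with repeated vertices, such that $v_i\in C$ exactly when $i$ is a \emph{collider position}. By this we mean that $0<i<q$ and $v_{i-1}\to v_i\leftarrow v_{i+1}$.

Cut $\{0,\dots,q\}$ at the collider positions into intervals $I_1,\dots,I_h$, so that consecutive intervals share one collider position. Each interval has at least two positions and no collider in its interior. It therefore has a \emph{top} position from which all its edges point away.

For any other position $i\in I_j$, let $i'$ be its neighbor in $I_j$ toward the top. Then $v_{i'}\to v_i$ in $G_\ell$, so $i'$ is not a collider position and belongs to $I_j$ only. All vertices visited in $I_j$ descend from its top vertex, so they lie in a common set $D_j\in\mathcal D$.

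\textbf{The system.}
Let $L_j$ be uniform on the two vectors $(0,\dots,0)$ and $(1,\dots,1)$ in $\mathbb Z^{I_j}$. Take independent pairs $(U^j,W^j)$ from Theorem~\ref{thm:plant}, applied to $L_j$, $\ell$ and $M$. Define
\[
T_i=\sum_{j:\ i\in I_j}W^j_i,\qquad
X_v=\Big((U^j)_{j:\ v\in D_j},\ (T_i)_{i:\ v_i=v}\Big).
\]
A gene with both lists empty is constant. The sum defining $T_i$ has two terms at a collider position and one term elsewhere.

At level $\ell$, call a value $u$ of $\bar U^j$ \emph{active} if the conditional law of $\bar W^j$ is a translate of $L_j$. Given an active value,
\begin{equation}\label{eq:active}
\bar W^j_i=\tau^j_i(u)+\xi_j\qquad(i\in I_j)
\end{equation}
for constants $\tau^j_i(u)$ and a fair bit $\xi_j$. All other values, and all values at other levels, are \emph{inactive}. Given an inactive value, the coordinates of $\bar W^j$ are independent.

\textbf{The Markov property.}
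Fix $m\le M$. We generate the law at level $m$ by structural equations on $G_m$. The source of $G_m$ whose descendant set is $D_j$ draws $\bar U^j$. Every other vertex of $D_j$ has a parent in $D_j$ and copies $\bar U^j$ from it. For each $j$ and each $i\in I_j$, the vertex $v_i$ thus knows $u=\bar U^j$, and it computes $\bar W^j_i$ as follows.
\begin{itemize}
\item If $u$ is inactive, it draws $\bar W^j_i$ from its conditional marginal, using fresh noise.
\item If $u$ is active and $i$ is the top, it draws a fresh fair bit $\xi_j$ and uses~\eqref{eq:active}.
\item If $u$ is active and $i$ is not the top, it sets $\bar W^j_i=\tau^j_i(u)+\bar T_{i'}-\tau^j_{i'}(u)$. In this case $m=\ell$, so $\bar T_{i'}=\bar W^j_{i'}$ is held by a parent of $v_i$ in $G_m$.
\end{itemize}
The vertex then forms its sums $\bar T_i$. This procedure gives the correct joint law, and each $\bar X_v$ is a function of its parents and its own independent noise. So the law is Markov to $G_m$.

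\textbf{The dependence.}
Suppose that $\bar X_a\indep\bar X_b\mid\bar X_C$ at level $\ell$. The first vertex of each interval is $a$ or lies in $C$. Hence $\bar U=(\bar U^1,\dots,\bar U^h)$ is a function of $(\bar X_a,\bar X_C)$, and weak union gives
\begin{equation}\label{eq:wu}
\bar X_a\indep\bar X_b\mid(\bar X_C,\bar U).
\end{equation}
Condition on a value of $\bar U$ whose components are all active. Such a value has positive probability. The bits $\xi_1,\dots,\xi_h$ are then independent and fair, and knowing $\bar X_C$ is equivalent to knowing the sums $\xi_j+\xi_{j+1}$ for $j<h$.

Condition further on all these sums being 1. Two equally likely alternating sequences remain. So $\xi_1$ and $\xi_h$ are nonconstant and determine each other. They are read from $\bar T_0$ and $\bar T_q$, which are coordinates of $\bar X_a$ and $\bar X_b$. This contradicts~\eqref{eq:wu}.
\end{proof}

\subsection{Completion of the proof}

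Concatenate independent witnesses from Lemma~\ref{lem:witness}, one for each of the finitely many tuples $(\ell,a,b,C)$ to which it applies. If $C$ d-separates $A$ from $B$ in $G_m$, every witness contributes zero to the conditional mutual information at level $m$. Otherwise, some $a\in A$ and $b\in B$ are d-connected given $C$, and their witness contributes a positive amount. Concatenating enough independent copies makes all the positive values at least 1. Encoding gives the count law in (iii). \qed

\section{Proofs for the Limits of Recoverability}\label{app:cons}

\subsection{Proof of Corollary~\ref{cor:ci}}

For each $\ell$, take $(U^\ell,W^\ell)$ from Theorem~\ref{thm:plant} with $L=L_\ell$, and let gene $v$ hold $(U^\ell,W^\ell_v)$. Since $C\neq\emptyset$, the conditional mutual information of this system is
\[
I(\bar W^\ell_A;\bar W^\ell_B\mid\bar W^\ell_C,\bar U^\ell).
\]
A product conditional law contributes zero to this average, and a translate of $L_\ell$ contributes $I_{L_\ell}(A;B\mid C)$. The value is therefore zero at levels $m\ne\ell$ with $m\le M$. At level $\ell$ it is $\pi_\ell I_{L_\ell}(A;B\mid C)$, where $\pi_\ell>0$ is the probability of a translate. Concatenate these $M$ systems and encode the result as in Appendix~\ref{app:combine}. \qed

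\subsection{Proof of Corollary~\ref{cor:collider}}

Let every $G_m$ be $1\to2\leftarrow3$, and take the system of Lemma~\ref{lem:witness} with $\ell=1$, $a=1$, $b=3$ and $C=\{2\}$. Append independent fair bits $\eta$ and $\eta'$ to obtain
\[
X_1=(U^1,W^1_0,\eta),\qquad
X_2=(U^1,U^2,W^1_1+W^2_1,\eta,\eta'),\qquad
X_3=(U^2,W^2_2,\eta').
\]
At level 1, we have $X_1\indep X_3$, and the lemma gives $X_1\dep X_3\mid X_2$. The appended bits make each adjacent pair dependent, with or without conditioning on the third gene. So the system is faithful to the collider.

At levels $2\le m\le M$, the variables $\bar W^1_0,\bar W^1_1,\bar W^2_1,\bar W^2_2$ are mutually independent given $(\bar U^1,\bar U^2,\bar\eta,\bar\eta')$. Conditioning also on $\bar W^1_1+\bar W^2_1$ leaves $\bar W^1_0$ and $\bar W^2_2$ independent. Thus $\bar X_1\indep\bar X_3\mid\bar X_2$, and encoding gives the required count law. \qed

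\subsection{Proof of Corollary~\ref{cor:unknown}}

Let $M=m_1\cdots m_s$. The levels $M/m_j$ are distinct. Apply Theorem~\ref{thm:main} with $G_{M/m_j}=H_j$, using $H_1$ at all remaining levels, and put $P_j=P^{*(M/m_j)}$. Then $P_j$ is a count law faithful to $H_j$, and $P_j^{*m_j}=P^{*M}$ for every $j$.

By Lemma~\ref{lem:marg}, the bulk marginal independences reveal the unconditional equivalence class at any level. So (a) implies both (b) and (c).

If (a) fails, choose unconditionally equivalent $G$ and $G'$ with $\varphi(G)\ne\varphi(G')$. The first part, with $s=2$, shows that (c) fails. Theorem~\ref{thm:main} also gives two count laws, faithful to $G$ and $G'$ respectively, that are both faithful to $G$ at level $m$. So (b) fails. \qed

\subsection{Proof of Proposition~\ref{prop:needed}}

\textbf{(i)} Let $c$ be the coordinatewise minimum of the support of $X_C$. It has positive probability, and $\bar X_C=mc$ holds exactly when every cell has $X_C=c$. On this event the cells are i.i.d.\ with law $P(\,\cdot\mid X_C=c)$. If $\bar X_u\indep\bar X_v\mid\bar X_C$, Lemma~\ref{lem:marg} therefore shows that $X_u$ and $X_v$ are independent given $X_C=c$.

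Deleting the edge $u\to v$ splits the tree into two parts, and splits $C$ into $C_u$ and $C_v$. The Markov property gives
\[
P(x_u,x_v,c)=P(x_u,x_v)\,P(c_{C_u}\mid x_u)\,P(c_{C_v}\mid x_v).
\]
The last two factors are positive because the support is a product. Dividing by them shows that $P(x_u,x_v)$ factorizes, which contradicts faithfulness.

\textbf{(ii)} Let $p_m$ denote the mass function at level $m$ and its marginals. Then $m\in S(P)$ exactly when
\[
f_m=\sum_{x_1,x_2,x_3}\big(p_m(x_1,x_2,x_3)\,p_m(x_2)-p_m(x_1,x_2)\,p_m(x_2,x_3)\big)^2
\]
vanishes. This is an ordinary real polynomial of degree at most $4m$ in the $N=(K+1)^3$ probabilities that define $P$.

R\'onyai, Babai and Ganapathy~\cite{rbg} prove that a sequence of polynomials in $N$ variables over a field, with degrees summing to at most $\sigma$, has at most $\binom{N+\sigma}{N}$ patterns of vanishing and nonvanishing. Here $\sigma=2M(M+1)$, and $\binom{N+\sigma}{N}\le(\sigma+1)^N$. This is the stated bound. Comparing it with $2^M$ gives the bound on $K$.

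Finally, choose a set of positive integers by independent fair coin tosses. For fixed $K$, it equals $S(P)$ for some law on $\{0,\dots,K\}^3$ with outer probability at most $2^{-M}(2M^2+2M+1)^N$, for every $M$. This tends to zero. A countable union over $K$ shows that almost every set equals $S(P)$ for no count law. \qed

\section{Limitations and Discussion}\label{app:lim}

\subsection{Discussion}

The results separate two uses of bulk data. One can reconstruct the cellular law and then learn its graph, or one can learn a graph directly from the bulk law. The first approach is valid in principle when the pool size is known exactly. For the second, Theorem~\ref{thm:main} shows that a perfect and faithful fit does not certify the cellular graph. In both approaches, conclusions that follow from marginal independence alone remain valid. For example, if two genes are independent in bulk, then neither is an ancestor of the other in a faithful cellular graph.

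\subsection{Limitations}

These are worst-case results. The laws are finely tuned, their counts are enormous, and their dependences are stored in digits that measurement noise would corrupt. They show which guarantees cannot be proved, and they do not estimate how often real bulk studies reverse an edge. We have not optimized the range of the counts, and the lower bound in Proposition~\ref{prop:needed}(ii) is far below what our construction uses.

We treat sums and means, and we allow arbitrary mechanisms. We do not characterize the realizable sequences for laws with product support, where Proposition~\ref{prop:needed}(i) gives an additional constraint, or for restricted classes such as additive noise models.

\end{document}
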